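# A Short Proof of the Square-Root Law for the Uniform Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform process is a clustering prior under which all existing clusters are equally likely to receive the next observation. Wallach, Jensen, Dicker and Heller showed that, with concentration parameter $\theta$, the expected number of clusters among $N$ observations is asymptotic to $\sqrt{2\theta N}$. This note proves their theorem by two one-step calculations and Jensen's inequality. The proof determines the expectation to within one cluster for every $N$ and $\theta$. A separate argument establishes their conjecture that the expected number of clusters of any fixed size tends to $\theta$.

## 1 Introduction

A prior over partitions commits its user to a view of how many clusters the data contain. The prior mean of this number grows logarithmically under the Dirichlet process and as a power of the sample size under the Pitman-Yor process. Both priors favor clusters that are already large. The *uniform process* of Qin et al. (2003) has no such preference, and the main theorem of Wallach et al. (2010) is that its expected number of clusters is asymptotic to $\sqrt{2\theta N}$.

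The original proof works with the geometric waiting times between new clusters.¹ It proves a strong law for their sums by Chebyshev's inequality and the Borel-Cantelli lemma, then inverts it to obtain a strong law for the number of clusters. A further waiting-time calculation relates the first two moments of that number. Fatou's lemma and Jensen's inequality then give the limit of the mean. Poux-Médard et al. (2021) study a family of priors containing the uniform process, but take the growth rate as an input.

The moment relation also appears in the theory of approximate counting begun by Morris (1978), where it is a case of Theorem 1 of Csűrös (2009). The square-root law can be deduced from Theorems 1–3 of that paper as well. That route needs the variance of a quadratic function of the cluster count, followed by a truncation argument.

This note observes that no concentration estimate is needed. The probability of opening a cluster is a convex function of the current number of clusters. The standard device of applying Jensen's inequality to a recursion for the mean therefore gives a lower bound with the correct constant. The known moment relation, rederived here in one step, gives the matching upper bound. Waiting times, the strong law and the interchange of limit and expectation all drop out.

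Section 2 defines the process, section 3 states the results, and section 4 applies them to finite samples. The whole proof of the main theorem is section A of the supplementary materials below. Sections B and C prove additional results.

¹ That proof is in the supplement to Wallach et al. (2010). I describe it from memory and have not been able to recheck its text. No proof below depends on it.

## 2 Predictive Probabilities for the Uniform Process

Fix $\theta>0$. Let $c_n$ be the cluster of observation $n$, with clusters numbered in order of appearance. Let $K_n$ be the number of clusters among the first $n$ observations, so that $K_0=0$. The uniform process is defined by

$$
P(c_{n+1}=k \mid c_1,\ldots,c_n)=
\begin{cases}
\dfrac{1}{K_n+\theta} & 1\le k\le K_n,\\[2ex]
\dfrac{\theta}{K_n+\theta} & k=K_n+1.
\end{cases}
\tag{1}
$$

Under the Dirichlet process, a new cluster has the nonrandom probability $\theta/(n+\theta)$, and the expected number of clusters is an explicit sum. The difficulty with (1) is that its denominator is random.

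## 3 Asymptotic Behavior

Let $H_{M,N}$ count the clusters that have exactly $M$ members after $N$ observations. The symbol $\sim$ means that the ratio of the two sides tends to one as $N\to\infty$, with the other parameters fixed. The first two subsections recall known results for comparison only.

### 3.1 Dirichlet Process

The classical limits (see Arratia et al., 2003) are

$$
\mathbb E(K_N\mid \mathrm{DP})\sim\theta\log N,
\qquad
\mathbb E(H_{M,N}\mid \mathrm{DP})\to\frac{\theta}{M}.
\tag{2}
$$

### 3.2 Pitman-Yor Process

With discount parameter $0<\alpha<1$, Pitman (2002) gives

$$
\mathbb E(K_N\mid \mathrm{PY})\sim\frac{\Gamma(1+\theta)}{\alpha\,\Gamma(\alpha+\theta)}\,N^\alpha .
\tag{3}
$$

For fixed $M$, the mean of $H_{M,N}$ also has order $N^\alpha$.

### 3.3 Uniform Process

From here on, all expectations refer to (1). The main result is the following finite-sample form of the theorem of Wallach et al.

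**Theorem.** *For every $\theta>0$ and every integer $N\ge0$,*

$$
\sqrt{\theta^2+2\theta N}\;\le\;\mathbb E(K_N)+\theta\;<\;\sqrt{\theta^2+2\theta N}+1 .
\tag{4}
$$

*In particular,*

$$
\mathbb E(K_N)\sim\sqrt{2\theta}\cdot N^{1/2}.
\tag{5}
$$

Section A proves the theorem. Its two calculations also bound the variance, so the strong law that precedes (5) in the original proof becomes a corollary (section B):

$$
\operatorname{Var}(K_N)\le\mathbb E(K_N),
\qquad
\frac{K_N}{\sqrt N}\to\sqrt{2\theta}\quad\text{almost surely}.
\tag{6}
$$

On the basis of simulations, Wallach et al. also conjectured a law for cluster sizes, their equation (10). Section C proves it in the following form: for every fixed $M\ge1$,

$$
\lim_{N\to\infty}\mathbb E(H_{M,N})=\theta .
\tag{7}
$$

### 3.4 Summary of Asymptotic Results

The uniform process shares its growth exponent with the Pitman-Yor process at $\alpha=1/2$. By (7), however, its expected number of clusters of a given size stays bounded, as under the Dirichlet process. Unlike the limit in (2), the limit in (7) is the same for every size.

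## 4 Comparisons for Finite $N$

The table compares the approximation (5) with the bounds (4) at $N=1000$. Endpoints are rounded outward.

| $\theta$ | $\sqrt{2\theta N}$ | Interval containing $\mathbb E(K_N)$ |
|---|---|---|
| 1 | 44.72 | [43.73, 44.74] |
| 10 | 141.42 | [131.77, 132.78] |
| 100 | 447.21 | [358.25, 359.26] |

The bounds also give a rule for choosing the concentration parameter. For a target $0<k<N$, setting $\theta=k^2/(2(N-k))$ makes $\theta^2+2\theta N=(k+\theta)^2$. Hence $k\le\mathbb E(K_N)<k+1$.

Neither side of (4) can be improved by a constant independent of $\theta$ and $N$. Indeed, $K_1=1$, while $\sqrt{\theta^2+2\theta}-\theta$ tends to $0$ as $\theta\to0$ and to $1$ as $\theta\to\infty$.

## 5 Discussion

The square-root law comes from comparing the square of the mean of $K_n+\theta$ with the mean of its square. Each observation raises the first by at least $2\theta$. It raises the second by exactly $2\theta$ plus the probability of a new cluster. Since the first never exceeds the second, both are asymptotic to $2\theta N$. The gap between them is the variance, which explains why concentration follows from the proof without being needed in it.

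## Supplementary Materials

### A Proof of the Law for $\mathbb E(K_N)$

Put $Y_n=K_n+\theta$, $\mu_n=\mathbb E(Y_n)$ and $a_N=\sqrt{\theta^2+2\theta N}$. Then $Y_0=\theta$. By (1), given the past, $Y_n$ increases by one with probability $\theta/Y_n$ and otherwise stays fixed.

*Lower bound.* Since $1/y$ is convex for $y>0$,

$$
\mu_{n+1}=\mu_n+\mathbb E\!\left(\frac{\theta}{Y_n}\right)\ge\mu_n+\frac{\theta}{\mu_n}.
$$

Squaring gives $\mu_{n+1}^2\ge\mu_n^2+2\theta$. Hence $\mu_N\ge a_N$.

*Upper bound.* A jump raises $Y_n(Y_n-1)$ by $2Y_n$ and has probability $\theta/Y_n$. The mean of $Y_n(Y_n-1)$ therefore rises by exactly $2\theta$ at each step, so

$$
\mathbb E(Y_N^2)-\mu_N=\theta(\theta-1)+2\theta N=a_N^2-\theta .
\tag{8}
$$

Using $a_N\le\mu_N$, we obtain

$$
\mu_N^2\le\mathbb E(Y_N^2)<a_N^2+\mu_N\le(a_N+1)\,\mu_N .
$$

Hence $\mu_N<a_N+1$. This proves (4), and division by $\sqrt N$ gives (5). ∎

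### B Proof of the Variance Bound and the Strong Law

By (8) and $\mu_N\ge a_N$,

$$
\operatorname{Var}(K_N)=\mathbb E(Y_N^2)-\mu_N^2\le\mu_N-\theta=\mathbb E(K_N).
$$

For $N\ge1$ and $\varepsilon>0$, Chebyshev's inequality gives

$$
P\left(\left|\frac{K_N}{\mathbb E(K_N)}-1\right|>\varepsilon\right)\le\frac{1}{\varepsilon^2\,\mathbb E(K_N)}.
$$

By (5), these bounds are summable along $N=j^4$. The Borel-Cantelli lemma then gives $K_{j^4}/j^2\to\sqrt{2\theta}$ almost surely. For $j^4\le N\le(j+1)^4$, monotonicity gives

$$
\frac{K_{j^4}}{(j+1)^2}\le\frac{K_N}{\sqrt N}\le\frac{K_{(j+1)^4}}{j^2},
$$

and (6) follows. ∎

### C Proof of the Law for $\mathbb E(H_{M,N})$

The argument embeds the process in continuous time. This method goes back to Athreya and Karlin (1968), and is used for other partition models by Di Benedetto et al. (2017) and Björnberg et al. (2023).

We also need the Mecke equation (Last and Penrose, 2017, chapter 4). For a simple Poisson process $\Pi$ with $\sigma$-finite intensity measure $\lambda$ on a Borel space, and for measurable $f\ge0$, it states that

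$$
\mathbb E\sum_{x\in\Pi}f\bigl(x,\Pi\setminus\{x\}\bigr)=\int\mathbb E f(x,\Pi)\,\lambda(dx).
\tag{9}
$$

*Embedding.* Let clusters be born at the points of a Poisson process of rate $\theta$ on $(0,\infty)$. Give each birth an independent mark $(S_0,S_1,\ldots)$, where $S_0=0$ and $S_1<S_2<\cdots$ are the points of a unit-rate Poisson process. A cluster born at time $t$ receives its observations at times $t+S_0,t+S_1,\ldots$. The marked births form a Poisson process $\Pi$.

When $K$ clusters exist, each grows at rate one and a new one appears at rate $\theta$. By memorylessness, the observations taken in time order obey (1). Let $T_1<T_2<\cdots$ be their times, which are almost surely distinct, and put $T_0=0$. Then

$$
\mathbb E(T_{n+1}-T_n)=\mathbb E\!\left(\frac1{K_n+\theta}\right)\le\frac1\theta .
\tag{10}
$$

Almost surely, every bounded interval contains finitely many observations and there are infinitely many births. Thus $T_n\uparrow\infty$ and $K_n\uparrow\infty$.

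*Clusters of size at least $M$.* Let $1\le M\le N$. A cluster has at least $M$ members among the first $N$ observations exactly when its $M$th member precedes the $(N-M+1)$th observation belonging to the *other* clusters. Apply (9) to the indicator of this event. With $(S_j)$ now a mark independent of $\Pi$, this gives

$$
\begin{aligned}
\mathbb E\sum_{m\ge M}H_{m,N}
&=\theta\int_0^\infty P\bigl(t+S_{M-1}<T_{N-M+1}\bigr)\,dt\\
&=\theta\,\mathbb E\bigl[T_{N-M+1}-\min(T_{N-M+1},S_{M-1})\bigr].
\end{aligned}
\tag{11}
$$

*Passage to the limit.* For $N>M$, put $n=N-M$ and subtract from (11) the same identity for $M+1$. All terms are finite by (10), and

$$
\frac{\mathbb E(H_{M,N})}{\theta}
=\mathbb E\!\left(\frac1{K_n+\theta}\right)+\mathbb E\min(T_n,S_M)-\mathbb E\min(T_{n+1},S_{M-1}).
$$

Fix $M$ and let $N\to\infty$. The first expectation on the right tends to zero by bounded convergence. By monotone convergence, the other two tend to $\mathbb E(S_M)=M$ and $\mathbb E(S_{M-1})=M-1$. The right-hand side therefore tends to one, which proves (7). ∎
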